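# A Data-Rate Theorem for Blind Calibration of Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensor's gain is identifiable when the signal it observes follows a known dynamic model. We ask how much of the gain can be learned from the single record that the sensor produces. The noises are Gaussian with known covariances, and the gain and offset lie in a known compact set. For a signal in $\mathbb R^p$ whose evolution map has a continuous Jacobian tending to a matrix $A$ at infinity, we find the exact worst-case answer. An infinite record decides without error between "gain at most $\alpha_-$" and "gain at least $\alpha_+$", for every such map, if and only if $\det S(\alpha_+)\ge\rho(A)^2\det S(\alpha_-)$. Here $S$ is the Kalman innovation covariance and $\rho(A)$ is the spectral radius. When the inequality fails, there are smooth known maps under which the two error probabilities of every test sum to almost $1/2$ or more, although any two individual gains can be told apart without error. Adding sensors on the same signal cannot bring the worst-case ambiguity below the factor $\rho(A)^{1/p}$. In contrast, for all Lipschitz dynamics with subexponentially growing signals, we give a strongly consistent gain estimator that needs no stationarity or recurrence.**

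***Index Terms*—Blind calibration, sensor network, data-rate theorem, soft covering, consistency**

## I. INTRODUCTION

An uncalibrated sensor reports an unknown affine function of the quantity it measures. Blind calibration tries to recover this function without a reference signal [2]. Comparing sensors with one another gives their relative gains [3], but leaves a common scale undetermined. In [1], Yang, Zhong and Tay obtain this scale from a known dynamic model of the signal. They give conditions for identifiability, and then estimate the gains by sampling from a posterior distribution.

Identifiability is a property of the law of the observations, whereas a deployed sensor supplies one realization. For an ergodic signal, one realization determines the law. The models used in [1], however, include a random walk, the map $x\mapsto x+a\sin x$, and autoregressions with coefficients up to $1.015$. This raises the question that we study: *if the dynamics are known and a sensor is observed forever, how accurately is its gain determined?*

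In [4], maximum likelihood is shown to be consistent for general hidden Markov models under recurrence assumptions. In [5], a deconvolved least squares criterion gives consistent estimates for stationary nonlinear autoregressions observed in noise. Neither result covers transient signals. Nonstationary least squares is treated in [6], to which we return in Section V. In [7], least squares fitting of deterministic dynamics on a compact space is shown to be consistent at zero entropy and to fail for some families of positive entropy. That negative result concerns one estimator and gives no exact threshold.

Three other lines of work are related. Pairwise singular laws need not admit a perfect estimator of their parameter; see [8] and the references therein. Nonlinear parameter modulation has a threshold effect, which is analyzed as a phase transition in [9]. Finally, data-rate theorems quantify the information needed to stabilize an unstable system [10], [11], with a recent extension to nonlinear sensing in [12]. In these theorems the observation model is known, and the critical rate is the sum of the logarithms of the moduli of the unstable eigenvalues. We know of no earlier exact limit for learning the sensor itself.

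This paper makes three contributions.

- For dynamics whose Jacobian converges at infinity, we determine exactly which ranges of gains can be separated in the worst case. The result holds in every dimension, at every noise level, and at the threshold itself. The critical rate involves only the spectral radius.
- We show that below the threshold every estimator fails for some known dynamics. These can be chosen with a Jacobian uniformly as close as desired to a constant matrix.
- For Lipschitz dynamics and subexponentially growing signals, we construct a strongly consistent gain estimator. It tolerates $o(T)$ unknown switches in time $T$ among finitely many signals with a common process noise covariance.

The mechanism is as follows. To locate a signal of size $\rho^t$ from a reading, one needs about $t\log\rho$ nats of the unknown gain. Gentle ripples in the evolution map therefore act as a codebook indexed by the digits of the gain. Above capacity, the codeword looks like extra process noise, and extra process noise looks like a larger gain. Our proof uses the soft covering idea of [13], the size-biasing method of [14] for multiplicative cascades [15], and the view in [11] of an unstable state as a stream of messages.

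Section II gives the model and the main theorem. Sections III and IV construct the estimators, and Section V proves the converse. Section VI treats networks and Bayesian calibration, and Section VII concludes.

*Notations.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathrm Df$ for the Jacobian, and $y(1:T)$ for $y(1),\dots,y(T)$. Logarithms are natural. Distances between laws are in total variation. The positive constants $c,C$ may depend on the model and may change from line to line.

## II. PROBLEM FORMULATION AND MAIN RESULT

In this section, we fix the assumptions, state the threshold, and collect two tools used by both estimators.

Following [1], sensor $n$ observes one of $K$ signals in $\mathbb R^p$ at each time $t\ge1$:

$$y_n(t)=\alpha_n\theta_{s_n(t)}(t)+\beta_n+w_n(t),\tag{1}$$

$$\theta_k(t)=f_k(\theta_k(t-1))+\epsilon_k(t).\tag{2}$$

The maps $f_k$ are known and Lipschitz. We take $\epsilon_k(t)\sim\mathcal N(0,Q)$ and $w_n(t)\sim\mathcal N(0,R_n)$, where $Q\succ0$ and $R_n\succeq0$ are known. Each $\theta_k(0)$ has a known nondegenerate Gaussian law. The noises and initial states are independent, and the schedule $s_n$ is deterministic and unknown.

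Until Section VI we consider one sensor and drop $n$. Its parameters lie in $\Theta=[1/\Lambda,\Lambda]\times\{\beta:|\beta|\le\Lambda\}$ for a known $\Lambda>1$. Outside Section III we take $K=1$ and drop $k$.

We concentrate on the gain, because the offset can be unlearnable for a simple reason. Suppose $f(x+x_0)=f(x)+x_0$ for all $x$ and some $x_0\ne0$, as for the random walk and sine models. Shifting $\theta(0)$ then shows that $\beta$ and $\beta+\alpha x_0$ give mutually absolutely continuous laws.

### A. The threshold

For a real $p\times p$ matrix $A$, let $\mathcal F(A)$ be the set of $C^1$ maps with $\mathrm Df(x)\to A$ as $|x|\to\infty$.

For $a>0$, let $S(a)$ be the one-step prediction error covariance of the stationary sequence $a\epsilon(t+1)+w(t+1)-Aw(t)$. This is the steady-state innovation covariance of the Kalman filter for the map $x\mapsto Ax$ and gain $a$. The Wiener–Masani formula [16] gives

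$$H(a):=\tfrac12\log\det S(a)=\frac1{4\pi}\int_0^{2\pi}\log\det\!\big(a^2Q+(I-Ae^{\mathrm i\omega})R(I-Ae^{\mathrm i\omega})^*\big)\,d\omega.\tag{3}$$

Thus $H$ is continuous and strictly increasing.

Let $\Sigma_m(a)$ be the covariance of $(a\epsilon(t+1)+w(t+1)-Aw(t))_{t=0}^{m-1}$ when $w(0)$ and $w(m)$ are replaced by zero. Its eigenvalues are bounded above and away from zero uniformly in $m$. It differs from the stationary covariance by a bounded matrix of rank at most $2p$. The stationary determinant is a product of prediction error determinants, so

$$\frac1{2m}\log\det\Sigma_m(a)\to H(a).\tag{4}$$

Call $\alpha_-<\alpha_+$ *resolvable under $f$* if some test based on $y(1:\infty)$ decides between $\alpha\le\alpha_-$ and $\alpha\ge\alpha_+$ correctly, almost surely, for every $(\alpha,\beta)\in\Theta$ in either range. The test may depend on $f$.

**Theorem 1.** *Let $1/\Lambda<\alpha_-<\alpha_+<\Lambda$. These gains are resolvable under every $f\in\mathcal F(A)$ if and only if*

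$$\det S(\alpha_+)\ \ge\ \rho(A)^2\,\det S(\alpha_-).\tag{5}$$

The proof is completed in Section V-E. For the linear map itself, the sample covariance of $y(t+1)-Ay(t)$ determines the gain exactly. The obstruction therefore comes from nonlinear terms, even though they are known.

### B. Signal growth and parameter grids

We say that a signal has *growth at most* $\rho\ge1$ if $\limsup_t|\theta(t)|^{1/t}\le\rho$ almost surely.

**Lemma 1.** *If $f\in\mathcal F(A)$, the signal has growth at most $\max(1,\rho(A))$. If also $\rho(A)>1$, then $|\theta(t)|\to\infty$ almost surely.*

*Proof:* We have $f(x)=Ax+o(|x|)$, and $|\epsilon(t)|=O(t)$ almost surely. The first claim follows by iterating (2) in a norm for which the operator norm of $A$ is close to $\rho(A)$.

For the second, write $x=x_1+x_2$ along the invariant subspaces for the eigenvalues of modulus $>1$ and $\le1$. Choose norms on them and numbers $1<r_2<r<r_1$ with $|Ax_1|\ge r_1|x_1|$ and $|Ax_2|\le r_2|x_2|$. Let $\mathcal C=\{x:|x_1|\ge\max(|x_2|,M)\}$.

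For large $M$ and small $c$, if $x\in\mathcal C$ and $|e|\le c|x_1|$, then $x'=f(x)+e$ satisfies $|x_1'|\ge r|x_1|\ge|x_2'|$. A signal started in $\mathcal C$ thus tends to infinity with probability at least $\prod_{t\ge0}\mathbb P(|\epsilon(1)|\le cMr^t)>0$. From any fixed ball, the probability of entering $\mathcal C$ in one step is bounded below. By Lévy's zero-one law, each ball is visited finitely often. ■

If the growth is at most $\rho$, there are deterministic $D_T\ge T$ such that

$$D_T^{1/T}\to\rho,\qquad \max_{t\le T}|\theta(t)|\le D_T\ \text{ for all large }T,\text{ almost surely}.\tag{6}$$

Indeed, choose increasing $T_j$ so that, with probability at least $1-2^{-j}$, the maximum is at most $(\rho+1/j)^T$ for all $T\ge T_j$. Then put $D_T=\max\{T,(\rho+1/j)^T\}$ for $T_j\le T<T_{j+1}$.

The dynamics seen through gain $a$ and offset $b$ are $F_{a,b}(x)=af((x-b)/a)+b$. On $\Theta$,

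$$|F_{a,b}(x)-F_{\alpha,\beta}(x)|\le C(1+|x|)|a-\alpha|+C|b-\beta|.$$

For $D\ge1$, let $\Gamma(T,D)\subset\Theta$ be a grid of mesh $1/(TD)$ in $a$ and $1/T$ in $b$. It has at most $CT^{p+1}D$ points. For every $(\alpha,\beta)\in\Theta$, one of them satisfies

$$|F_{a,b}(x)-F_{\alpha,\beta}(x)|\le C(1+|x|/D)/T\quad\text{for all }x.\tag{7}$$

Only the scalar gain needs a precision of order $1/D$. This is why (5) contains the spectral radius rather than a product of eigenvalues.

## III. CALIBRATION UNDER SUBEXPONENTIAL GROWTH

In this section, we estimate the gain from the minimum value of a prediction error. The criterion is of the deconvolved least squares type used in [5], with the kernel of [17]. We centre the kernel at the current observation, so the signal never has to revisit a region.

Fix a probability density $\varphi$ in the Schwartz class whose Fourier transform is supported in the unit ball. For $0<h\le1$, put $\varphi_h(u)=h^{-p}\varphi(u/h)$. Let $\tilde\varphi_h$ have Fourier transform $\hat\varphi(h\omega)e^{\omega^\top R\omega/2}$. Then $\int\tilde\varphi_h=1$ and $\tilde\varphi_h*\mathcal N(0,R)=\varphi_h$. Rescaling and bounding the derivatives of the Fourier transform gives

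$$\int(1+|u|^2)|\tilde\varphi_h(u)|\,du\le C\Omega,\qquad\Omega=e^{\|R\|/h^2}.$$

Let $D\ge T\ge4$ and $J\le T/4$. Let $\mathcal S$ be the set of schedules on $\{1,\dots,T+1\}$ with at most $J$ switches. A *candidate* is a triple $(a,b,s')\in\Gamma(T,D)\times\mathcal S$. For each odd $t\le T$ with $s'(t)=s'(t+1)$, define

$$\ell_t=\int|y(t+1)-F(y(t)+u)|^2\,\tilde\varphi_h(u)\,du,\tag{8}$$

where $F$ is the map $F_{a,b}$ built from $f_{s'(t)}$. There are at least $T/4$ such times. Let $\bar\ell$ be the average of $\ell_t$ over them, and set

$$\hat\alpha_T^2=\frac{\min_{\text{candidates}}\bar\ell-\operatorname{tr}R}{\operatorname{tr}Q},$$

clipped to $[\Lambda^{-2},\Lambda^2]$.

**Proposition 1.** *Suppose the true schedule lies in $\mathcal S$, and put $E=\log(D|\mathcal S|)$. Then*

$$\mathbb P\Big(|\hat\alpha_T-\alpha|>C\big(h^2+\Omega\sqrt{E/T}\big),\ \max_{k,\,t\le T}|\theta_k(t)|\le D\Big)\le 2T^{-2}.\tag{9}$$

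*Proof:* Fix a candidate and one of its times $t$. Let $\mathbb E_t$ denote expectation given all $\theta_k(0:t)$ and $w(1:t-1)$. Put

$$x=y(t)-w(t),\qquad \zeta=\alpha\epsilon_{s(t+1)}(t+1)+w(t+1),$$

$$\bar F=\int F(x+u)\varphi_h(u)\,du,\qquad\Delta=y(t+1)-\zeta-\bar F.$$

The variables $x,\bar F,\Delta$ are fixed under this conditioning, while $\zeta$ and $w(t)$ are independent centred Gaussians. With $\psi(u)=\zeta+\bar F-F(y(t)+u)$, we have

$$\ell_t=|\Delta|^2+2\Delta^\top V_1+V_2,\qquad V_1=\int\psi\,\tilde\varphi_h,\quad V_2=\int|\psi|^2\tilde\varphi_h.$$

Averaging over $w(t)$ replaces $y(t)$ by $x$ and $\tilde\varphi_h$ by $\varphi_h$. Hence $\mathbb E_tV_1=0$ and $v_0\le\mathbb E_tV_2\le v_0+Ch^2$, where $v_0=\alpha^2\operatorname{tr}Q+\operatorname{tr}R$.

The Lipschitz property gives $|V_j|\le C\Omega(1+|\zeta|+|w(t)|)^j$ for $j=1,2$. So $V_1$ is conditionally sub-Gaussian and $V_2$ is conditionally subexponential, both at scale $C\Omega$. By the Cauchy–Schwarz inequality, for $|\gamma|\le c/\Omega$,

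$$\mathbb E_te^{\gamma(\ell_t-\mathbb E_t\ell_t)}\le e^{C\gamma^2\Omega^2(1+|\Delta|^2)}.$$

For $0<\gamma\le c/\Omega^2$, we have $C\gamma^2\Omega^2\le\gamma$. Therefore

$$\mathbb E_te^{-\gamma(\ell_t-v_0)}\le e^{C\gamma^2\Omega^2},\qquad \mathbb E_te^{\gamma(\ell_t-v_0-Ch^2-2|\Delta|^2)}\le e^{C\gamma^2\Omega^2}.$$

Since $\ell_t$ is fixed under $\mathbb E_{t+2}$, these bounds can be iterated over odd times. Take $\gamma=c\delta/\Omega^2$ with $0<\delta\le1$. Each of the events

$$\bar\ell<v_0-\delta,\qquad\bar\ell>v_0+Ch^2+2\max_t|\Delta|^2+\delta$$

then has probability at most $e^{-cT\delta^2/\Omega^2}$.

Choose $\delta=C_1\Omega\sqrt{E/T}$ with $C_1$ large. If $\delta>1$, then (9) is trivial. Otherwise, apply the first bound to all candidates, of which there are at most $e^{CE}$. Apply the second to the true schedule and the grid point in (7). For that candidate $y(t+1)-\zeta=F_{\alpha,\beta}(x)$, so $|\Delta|\le C(h+1/T)$ when the signals are bounded by $D$. This proves (9). ■

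**Corollary 1.** *Suppose the number of switches up to time $T+1$ is at most a known $J_T=o(T)$.*

*(a) If every signal has growth at most $1$, the gain has a strongly consistent estimator.*

*(b) If the gain belongs to a known finite set, the same holds with no growth assumption.*

*Proof:* We have $|\mathcal S|\le K^{J_T+1}\sum_{j\le J_T}\binom Tj=e^{o(T)}$. For (a), take $D_T$ from (6), so that $E=o(T)$. For large $T$ choose $h^2=4(1+\|R\|)/\log(T/E)$. By (9) and the Borel–Cantelli lemma, the error is almost surely $O(1/\log(T/E))$.

For (b), use the finite set as the gain grid and take $D=T$. The left side of (7) is then at most $C/T$ for all $x$, so the proof needs no bound on the signals. ■

## IV. CALIBRATION UNDER EXPONENTIAL GROWTH

In this section, we construct an estimator that loses at most $\log\rho$ on the scale of $H$.

Suppose the signal has growth at most $\rho$, and take $D_T$ from (6). Stack the residuals as

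$$d(a,b)=\big(y(t+1)-F_{a,b}(y(t))\big)_{t=1}^T\in\mathbb R^{pT}.$$

Let $\check\alpha_T$ be the smallest $r\in[1/\Lambda,\Lambda]$ for which

$$\min_{(a,b)\in\Gamma(T,D_T)}d(a,b)^\top\Sigma_T(r)^{-1}d(a,b)\le pT,\tag{10}$$

and let $\check\alpha_T=\Lambda$ if there is none. The left side is continuous and nonincreasing in $r$.

**Proposition 2.** *Suppose that either (a) $f\in\mathcal F(A)$ and $\rho=\rho(A)>1$, or (b) $R=0$ and $f$ is any Lipschitz map whose signal has growth at most $\rho$. Then, for every $(\alpha,\beta)\in\Theta$, almost surely,*

$$\limsup_T\check\alpha_T\le\alpha,\qquad H\big(\liminf_T\check\alpha_T\big)\ge H(\alpha)-\log\rho.$$

In case (b), $H(a)=p\log a+\text{const}$, so the record determines the gain to within the factor $\rho^{1/p}$.

*Proof:* Let $w'$ equal $w$, except that $w'(1)=w'(T+1)=0$. Write the true residuals as

$$d_t(\alpha,\beta)=\alpha\big(\epsilon(t+1)+u_t\big)+w'(t+1)-Aw'(t).\tag{11}$$

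In case (b), $u_t=0$. In case (a),

$$u_t=Aw(t)/\alpha-f\big(\theta(t)+w(t)/\alpha\big)+f(\theta(t)),$$

with the extra terms $-Aw(1)/\alpha$ at $t=1$ and $w(T+1)/\alpha$ at $t=T$. The displayed expression is bounded by $C|w(t)|$. By Lemma 1, it tends to zero along the times at which $|w(t)|\le M$, for every $M$. The strong law of large numbers gives $\sum_{t\le T}|u_t|^2=o(T)$ almost surely.

*Upper bound.* At the grid point in (7), the residual vector differs by $o(\sqrt T)$ from an $\mathcal N(0,\Sigma_T(\alpha))$ vector. Chi-square concentration shows that its quadratic form in (10) at $r=\alpha$ is almost surely $(1+o(1))pT$. For fixed $r>\alpha$, we have $\Sigma_T(r)\succeq(1+c)\Sigma_T(\alpha)$ uniformly in $T$. Hence (10) eventually holds at $r$.

*Lower bound.* Fix $r$ with $3\eta:=H(\alpha)-H(r)-\log\rho>0$. Define $\mathbb P'$ by the density

$$L_T=\exp\Big(-\sum_{t\le T}u_t^\top Q^{-1}\epsilon(t+1)-\tfrac12\sum_{t\le T}u_t^\top Q^{-1}u_t\Big).$$

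Each $u_t$ depends only on $\theta(t)$ and $w$. Under $\mathbb P'$, the variables $\epsilon(t+1)+u_t$ are therefore i.i.d. $\mathcal N(0,Q)$ and independent of $(\theta(1),w)$. By (11), $d(\alpha,\beta)$ is then $\mathcal N(0,\Sigma_T(\alpha))$ and independent of $y(1)$. The Cauchy–Schwarz inequality also gives $\log L_T=o(T)$, $\mathbb P$-almost surely.

Fix $y(1)$. Each map $y(2:T+1)\mapsto d(a,b)$ is a triangular bijection that preserves volume. A ball of radius $\sqrt n$ in $\mathbb R^n$ has volume at most $(2\pi e)^{n/2}$. The event $\check\alpha_T\le r$ therefore confines $d(\alpha,\beta)$ to a set of volume at most

$$|\Gamma(T,D_T)|\,(2\pi e)^{pT/2}\det\Sigma_T(r)^{1/2}.$$

Outside a set of probability $e^{-cT}$, the $\mathcal N(0,\Sigma_T(\alpha))$ density is at most $e^{\eta T}(2\pi e)^{-pT/2}\det\Sigma_T(\alpha)^{-1/2}$. By (4) and (6),

$$\mathbb P'(\check\alpha_T\le r)\le e^{-cT}+e^{-2\eta T+o(T)}\le e^{-2c'T}$$

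for some $c'>0$ and all large $T$. Thus $\mathbb P(\check\alpha_T\le r,\ L_T\ge e^{-c'T})\le e^{-c'T}$. By the Borel–Cantelli lemma, $\check\alpha_T>r$ eventually. Letting $r$ range over the rationals finishes the proof. ■

## V. KNOWN DYNAMICS THAT HIDE THE GAIN

In this section, we show that the loss in Proposition 2 cannot be reduced.

**Proposition 3.** *In the setting of Theorem 1, suppose (5) fails. There are intervals $I_0\subset(1/\Lambda,\alpha_-)$ and $I_1\subset(\alpha_+,\Lambda)$ with the following property. Let $P_i$ be the law of $y(1:\infty)$ when $\alpha$ is uniform on $I_i$ and $\beta$ is fixed and known. For every $\eta>0$:*

*(a) there is a smooth $f\in\mathcal F(A)$ with $\sup_x\|\mathrm Df(x)-A\|\le\eta$ for which $P_0$ and $P_1$ are not mutually singular;*

*(b) there is a smooth $f\in\mathcal F(A)$ for which the two error probabilities of every test between $P_0$ and $P_1$ sum to at least $\frac12-\eta$.*

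Either conclusion rules out a consistent gain estimator, even one that converges only in probability. In the proof we take $\beta=0$ and write $\rho=\rho(A)$. The failure of (5) means that $0<H(\alpha_+)-H(\alpha_-)<\log\rho$.

### A. Choice of constants

Choose $a_0\in(1/\Lambda,\alpha_-)$, $a_1\in(\alpha_+,\Lambda)$ and $\sigma>a_1$ such that $H(\sigma)-H(a_0)<\log\rho$ and $a_1/a_0$ is not an integer power of $\rho$. By (4), there are integers $m$ and $B$ with

$$\frac12\log\frac{\det\Sigma_m(\sigma)}{\det\Sigma_m(a_0)}<\log B<m\log\rho.\tag{12}$$

Let $W=[1,1+\delta]$, with $\delta$ to be fixed below. For $i=0,1$, put $I_i=a_iW$ and

$$\kappa_i(z)=\big(\sigma^2z^2/a_i^2-1\big)^{1/2},\qquad z\in W.$$

Let $Q_m$ be block diagonal with $m$ copies of $Q$. Since $\Sigma_m(a)-a^2Q_m$ does not depend on $a$,

$$\Sigma_m(a_i\xi)+a_i^2\xi^2\kappa_i(z)^2Q_m=\Sigma_m(\sigma\xi z),\qquad \xi,z\in W.\tag{13}$$

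The right side does not depend on $i$.

Let $\phi_a$ be the density of $\mathcal N(0,\Sigma_m(a))$. For $g,d\in\mathbb R^{mp}$, define

$$\lambda^i_{\xi,z}(g,d)=\frac{\phi_{a_i\xi}\big(d-a_i\xi\kappa_i(z)g\big)}{\phi_{\sigma\xi z}(d)},\qquad\bar\lambda^i=\max_{\xi,z\in W}\lambda^i_{\xi,z}.$$

By (13), $\lambda^i_{\xi,z}(g,d)$ has mean one over $g\sim\mathcal N(0,Q_m)$, for every fixed $d$.

Let $\mathbb E^i_{\xi,z}$ denote expectation when $g\sim\mathcal N(0,Q_m)$ and, given $g$, the vector $d$ has the density in the numerator. Then

$$\mathbb E^i_{1,1}\log\lambda^i_{1,1}=\frac12\log\frac{\det\Sigma_m(\sigma)}{\det\Sigma_m(a_i)}<\log B.$$

The function $\log\lambda^i_{\xi,z}$ is a quadratic polynomial in $(g,d)$ whose coefficients are continuous in $(\xi,z)$. So, for small $\delta$,

$$\mathbb E^i_{\xi,z}\log\bar\lambda^i<\log B\qquad\text{for all }\xi,z\in W,\ i=0,1.\tag{14}$$

We also take $\delta$ so small that $I_0,I_1$ lie in the required ranges and the intervals $\rho^tW/a_i$, for $t\ge0$ and $i=0,1$, are pairwise disjoint.

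### B. The evolution map

For $j\ge0$, divide $W$ into $B^j$ equal intervals, called the *cells of level $j$*. For $j\ge1$, put $\gamma_j=\delta B^{-j}/(8j^2)$. Let $\mathcal Z$ consist of the points of $W$ that, for every $j\ge1$, are at distance at least $\gamma_j$ from all endpoints of level $j$. The removed length is at most $\sum_j\delta/(4j^2)<\delta$, so $\mathcal Z$ has positive measure.

Time $t\ge0$ is assigned the level $j(t)=\lfloor t/m\rfloor+1$. Since $B<\rho^m$,

$$t\rho^{-t}/\gamma_{j(t)}\to0.\tag{15}$$

Give each cell $q$ of level $j\ge1$ an independent codeword $G_j(q)\sim\mathcal N(0,Q_m)$. Denote its $m$ components by $G(t,q)$, where $j(t)=j$. We write $G_j(z)$ and $G(t,z)$ for the values on the cell containing $z$. By the Borel–Cantelli lemma, almost every codebook satisfies $\max_q|G(t,q)|=O(t)$. We consider only such codebooks.

For a cell $q$ of level $j$, let $z_q$ be its left endpoint. Choose a smooth $\psi_q$ with values in $[0,1]$, supported in the interior of $q$, with $|\psi_q'|\le C/\gamma_j$. We require $\psi_q=1$ at all points of $q$ at distance at least $\gamma_j/2$ from its endpoints. Let $\chi$ be a smooth compactly supported function on $\mathbb R^p$ that equals one on the unit ball.

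Choose $v\ne0$ with $v^\top A=\mu v^\top$ and $|\mu|=\rho$, taking $v$ real if $\mu$ is real. For an integer $t_*\ge1$, define

$$f(x)=Ax+\sum_{i=0}^1\sum_{t\ge t_*}\chi\Big(\frac{x}{(2\rho)^t}\Big)\sum_{q\text{ of level }j(t)}\psi_q\big(a_i\rho^{-t}|v^\top x|\big)\,\kappa_i(z_q)\,G(t,q).\tag{16}$$

The $(i,t)$ term has compact support inside $\{x:|v^\top x|\in\rho^tW/a_i\}$. These supports are disjoint and move off to infinity. The Jacobian of that term has norm $O(t\rho^{-t}/\gamma_{j(t)})$. By (15), $f$ is a smooth member of $\mathcal F(A)$, and $\sup\|\mathrm Df-A\|\le\eta$ when $t_*$ is large. Let $\nu$ be the law of the signal $\theta(0:\infty)$ under this map.

### C. An auxiliary signal

The real-linear map $x\mapsto v^\top x$ sends $\mathbb R^p$ onto $\mathbb R$ if $\mu$ is real, and onto $\mathbb C$ otherwise. Let $\iota$ be a real-linear right inverse. For $x\in\mathbb R^p$ and a sequence $e$ of polynomial growth, define $\vartheta=\mathcal L(x,e)$ by

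$$\vartheta(0)=x-\iota\Big(\sum_{t\ge0}\mu^{-t-1}v^\top e(t)\Big),\qquad\vartheta(t+1)=A\vartheta(t)+e(t).$$

The map $\mathcal L$ is linear, and

$$v^\top\vartheta(t)=\mu^tv^\top x-\sum_{t'\ge t}\mu^{t-t'-1}v^\top e(t').\tag{17}$$

Let $\mathcal X=\{x:|v^\top x|\in\mathcal Z,\ |x|\le C_0\}$, with $C_0$ large enough that $\mathcal X$ has positive volume. Take $X$ uniform on $\mathcal X$ and independent of everything else, and put $Z=|v^\top X|$.

Fix an integer $k\ge0$. For $t<km$, let $\tilde G(t)$ be fresh independent $\mathcal N(0,Q)$ variables. For $t\ge km$, let $\tilde G(t)=G(t,Z)$. The auxiliary signal is

$$\vartheta=\mathcal L(X/a_i,e),\qquad e(t)=\kappa_i(Z)\tilde G(t)+\epsilon(t+1).$$

For a fixed codebook, denote its law by $\nu_{i,k}$.

**Lemma 2.** *The law $\nu_{i,k}$ is absolutely continuous with respect to $\nu$.*

*Proof:* Put $g(t,z)=\kappa_i(z_q)G(t,q)$, where $q$ is the cell of level $j(t)$ containing $z$. Given $X$, the sequence $e$ has independent nondegenerate Gaussian terms. Replacing it by $g(t,Z)+\epsilon(t+1)$ changes finitely many covariances and shifts the means by $O(tB^{-j(t)})$. This shift is square summable, so the two conditional laws are equivalent by the Cameron–Martin theorem. We may therefore assume that $e(t)=g(t,Z)+\epsilon(t+1)$.

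*Step 1: the signal eventually obeys (2).* By (17), almost surely,

$$a_i\rho^{-t}|v^\top\vartheta(t)|=Z+O(t\rho^{-t}).$$

Also $|\vartheta(t)|\le(2\rho)^t$ for large $t$. Since $Z\in\mathcal Z$, (15) and (16) give $f(\vartheta(t))=A\vartheta(t)+g(t,Z)$ for large $t$. Thus $\vartheta(t+1)=f(\vartheta(t))+\epsilon(t+1)$ eventually.

*Step 2: initial segments have densities.* Given the whole sequence $\epsilon$, the vector $\vartheta(0)$ is a translate of $\Phi(X)$, where

$$\Phi(x)=x/a_i-\iota\Big(\sum_{t\ge0}\mu^{-t-1}v^\top g(t,|v^\top x|)\Big).$$

Let $x,x'\in\mathcal X$. If $|v^\top x|=|v^\top x'|$, the two series agree. Otherwise, let $j$ be the first level at which these numbers lie in different cells. Then $|x-x'|\ge c\gamma_j$, while the two series differ by $O(j\rho^{-mj})=o(\gamma_j)$.

Partition $\mathcal X$ according to the cells of one sufficiently deep level. On each piece, $|\Phi(x)-\Phi(x')|\ge|x-x'|/(2a_i)$. The inverse of $\Phi$ on that piece is Lipschitz, so it maps null sets to null sets. Hence $\vartheta(0)$ has a density given $\epsilon$.

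Fix $\tau$. It follows that $(\vartheta(0),\epsilon(1:\tau))$ has a density given $\epsilon(\tau+1:\infty)$. The vector $(g(t,Z))_{t<\tau}$ takes finitely many values. So $\vartheta(0:\tau)$ is the image of $(\vartheta(0),\epsilon(1:\tau))$ under one of finitely many invertible affine maps, and it too has a density given $\epsilon(\tau+1:\infty)$.

*Step 3: comparison with the true signal.* Let $\Psi_\tau$ extend an initial segment of length $\tau+1$ by (2), using $\epsilon(\tau+1:\infty)$. The true segment $\theta(0:\tau)$ has an everywhere positive density and is independent of that noise. By Step 2, the law of $\Psi_\tau(\vartheta(0:\tau))$ is absolutely continuous with respect to $\nu$. By Step 1, $\vartheta=\Psi_\tau(\vartheta(0:\tau))$ for some $\tau$, almost surely. A union over $\tau$ proves the lemma. ■

### D. Soft covering

Let $\xi$ be uniform on $W$ and independent of everything else. For a fixed codebook, let $\tilde P_{i,k}$ be the law of $(a_i\xi\vartheta(t)+w(t))_{t\ge1}$. This is the record of the auxiliary signal seen through a gain that is uniform on $I_i$.

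**Lemma 3.** *For almost every codebook, the distance between $\tilde P_{0,k}$ and $\tilde P_{1,k}$ tends to zero as $k\to\infty$.*

*Proof:* Let $w^\circ(t)=0$ when $m$ divides $t$, and $w^\circ(t)=w(t)$ otherwise. It suffices to prove the claim with $w^\circ$ in place of $w$, since adding independent noise cannot increase the distance.

Put $U=\xi X$ and $d(t)=a_i\xi e(t)+w^\circ(t+1)-Aw^\circ(t)$. The series

$$\sum_{t\ge0}\mu^{-t-1}v^\top\big(w^\circ(t+1)-Aw^\circ(t)\big)$$

telescopes to zero. By linearity,

$$a_i\xi\vartheta+w^\circ=\mathcal L(U,d).\tag{18}$$

Neither $\mathcal L$ nor the law of $U$ depends on $i$.

Group $d$ into consecutive blocks $d_1,d_2,\dots$ of length $m$. Let $\mathbb Q_u$ be the law under which these blocks are i.i.d. with density $\phi_{\sigma|v^\top u|}$. This law does not depend on $i$ either. We show that, for each $i$, the conditional law of $d$ given $U=u$ approaches $\mathbb Q_u$.

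*Step 1: absolute continuity for $k=0$.* Given $U=u$, the density of $\xi$ on $W$ is proportional to $\xi^{-p}\mathbf 1\{u/\xi\in\mathcal X\}$. So, for almost every $u$, the variable $Z=|v^\top u|/\xi$ has a bounded conditional density $\pi_u$. Fix such a $u$, and abbreviate $\lambda^i_{|v^\top u|/z,\,z}$ to $\lambda_z$.

Let $\mathbb P$ be the joint law of the random codebook and $d$, given $U=u$. Let $\mathbb Q$ be the product of the codebook law and $\mathbb Q_u$. Given $Z$ and the codebook, the blocks are independent, with

$$d_j\sim\mathcal N\big(a_i\xi\kappa_i(Z)G_j(Z),\ \Sigma_m(a_i\xi)\big).$$

On the first $n$ levels and blocks, the density of $\mathbb P$ with respect to $\mathbb Q$ is therefore

$$M_n=\int\prod_{j=1}^n\lambda_z\big(G_j(z),d_j\big)\,\pi_u(z)\,dz.$$

In the experiment defining $\mathbb P$, condition on $Z$ and on all pairs $(G_j(Z),d_j)$. The codewords of cells not containing $Z$ remain independent with their original laws. Each factor that uses one of them has conditional mean one. Each remaining factor is at most $\bar\lambda^i(G_j(Z),d_j)$. The points $z$ that share their level-$l$ cell with $Z$ have $\pi_u$-mass at most $C_uB^{-l}$. Splitting the integral according to the last shared level, we find that the conditional mean of every $M_n$ is at most

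$$Y=C_u\sum_{l\ge0}B^{-l}\prod_{j=1}^l\bar\lambda^i\big(G_j(Z),d_j\big).$$

Given $Z$, the pairs $(G_j(Z),d_j)$ are i.i.d. with the law used in $\mathbb E^i_{\xi,Z}$. By (14) and the strong law, $Y<\infty$ almost surely. Consequently,

$$\sup_n\mathbb E_{\mathbb Q}\big[M_n\mathbf 1\{M_n>x\}\big]=\sup_n\mathbb P(M_n>x)\le\mathbb E\min(1,Y/x)\to0\quad(x\to\infty).$$

The $\mathbb Q$-martingale $M_n$ is uniformly integrable, so $\mathbb P\ll\mathbb Q$. By Fubini's theorem, for almost every codebook and almost every $u$, the conditional law of $d$ has a density $M$ with respect to $\mathbb Q_u$.

*Step 2: convergence as $k\to\infty$.* For general $k$, the first $k$ codewords are replaced by fresh variables. By (13), given $U=u$, the first $k$ blocks are then i.i.d. with density $\phi_{\sigma|v^\top u|}$, whatever the value of $Z$. They are independent of the later blocks, whose law is unchanged. The density of $d$ with respect to $\mathbb Q_u$ is thus

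$$\mathbb E_{\mathbb Q_u}[M\mid d_{k+1},d_{k+2},\dots].$$

By reverse martingale convergence and Kolmogorov's zero-one law, this tends to $1$ in $L^1(\mathbb Q_u)$. Integrating over $u$ and applying (18) proves the lemma. ■

### E. Proofs of Proposition 3 and Theorem 1

*Proof of Proposition 3:* We may assume $\eta<1$. Fix a codebook as in Lemma 3, and choose $k$ so that $\tilde P_{0,k}$ and $\tilde P_{1,k}$ are within $\eta$. By Lemma 2, $\tilde P_{i,k}\ll P_i$. A set separating $P_0$ from $P_1$ would also separate $\tilde P_{0,k}$ from $\tilde P_{1,k}$, which is impossible. This proves (a).

For (b), we alter $f$ on a bounded set so that the signal imitates each auxiliary signal with probability close to $1/2$. Choose a centred ball $\mathcal B$ with $\mathbb P(\theta(0)\in\mathcal B)\ge1-\eta$. Let $\nu_i^\tau$ be the law of $(\vartheta(\tau+t))_{t\ge1}$ under $\nu_{i,k}$.

The conditional expectations of $d\nu_{i,k}/d\nu$ given $\theta(0:\tau)$ converge to it in $L^1(\nu)$. For large $\tau$, the law $\nu_i^\tau$ is therefore within $\eta$ of the law of a solution of (2) whose initial state is distributed as $\vartheta(\tau)$. Since $|\vartheta(t)|\to\infty$, we can also arrange that this solution avoids $2\mathcal B$ at all times $t\ge1$ with probability at least $1-2\eta$.

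Let $\omega$ be the average over $i=0,1$ of the laws of $f(\vartheta(\tau))$. Choose a finitely supported $\omega'$ such that $\omega*\mathcal N(0,Q)$ and $\omega'*\mathcal N(0,Q)$ are within $\eta$. Modify $f$ smoothly inside $2\mathcal B$ so that the new map sends $\theta(0)$ to a law within $2\eta$ of $\omega'$. To do so, make the map constant on each of finitely many disjoint compact subsets of $\mathcal B$ with suitable probabilities.

The new map belongs to $\mathcal F(A)$. Under it, the law of $\theta(1:\infty)$ is within $O(\eta)$ of $(\nu_0^\tau+\nu_1^\tau)/2$, with an absolute constant. Let $\tilde P_i^\tau$ be $\tilde P_{i,k}$ shifted by $\tau$. Every event $\mathcal E$ satisfies

$$P_0(\mathcal E)+P_1(\mathcal E^c)\ge\tfrac12\big(\tilde P_0^\tau(\mathcal E)+\tilde P_1^\tau(\mathcal E^c)\big)-O(\eta)\ge\tfrac12-O(\eta).$$

Rescaling $\eta$ proves (b). ■

*Proof of Theorem 1:* Necessity follows from Proposition 3. For sufficiency, assume (5). If $\rho(A)\le1$, apply Lemma 1 and Corollary 1(a).

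If $\rho(A)>1$, let $\underline\alpha=\liminf_T\check\alpha_T$ and apply Proposition 2. When $\alpha\le\alpha_-$, we have $\underline\alpha\le\alpha_-$, with equality possible only if $\alpha=\alpha_-$. When $\alpha\ge\alpha_+$,

$$H(\underline\alpha)\ge H(\alpha)-\log\rho(A)\ge H(\alpha_-).$$

So $\underline\alpha\ge\alpha_-$, with equality possible only if $\alpha=\alpha_+$. Decide by comparing $\underline\alpha$ with $\alpha_-$. Break a tie with the estimator of Corollary 1(b) for the set $\{\alpha_-,\alpha_+\}$. ■

*Remark.* The uniform strong law stated in [6, Proposition 5.1] allows the Lipschitz constants in the parameter to grow arbitrarily fast, which would suggest that there is no threshold. Some restriction on that growth is needed. Take $d_t(a)=2+\sin(8^ta)$ on $[0,2\pi]$ and independent fair signs $\varepsilon_t$, which satisfy its hypotheses. Nested intervals give a random $a$ with $\varepsilon_t\sin(8^ta)\ge1/2$ for all $t$. At this $a$, the ratio $\sum_{t\le T}\varepsilon_td_t(a)/\sum_{t\le T}d_t(a)^2$ has lower limit at least $1/18$, so it does not tend to zero uniformly.

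## VI. CONSEQUENCES FOR SENSOR NETWORKS

In this section, we apply Theorem 1 to a cluster of sensors and to Bayesian calibration, and evaluate it for scalar signals.

### A. Sensors in one cluster

Suppose $N$ sensors observe the same signal, with $R_n\succ0$, $f\in\mathcal F(A)$ and $\rho(A)>1$. Put $r_n=\alpha_n/\alpha_1$.

**Corollary 2.** *The joint record determines every $r_n$ almost surely. For each value of these ratios, Theorem 1 holds for $\alpha_1$ and the joint record, with*

$$R=\Big(\sum_{n=1}^Nr_n^2R_n^{-1}\Big)^{-1}.$$

*In particular, if $\alpha_+/\alpha_-<\rho(A)^{1/p}$, no number of sensors makes these gains resolvable under every $f\in\mathcal F(A)$.*

*Proof:* By Lemma 1 and the strong law, $\sum_{t\le T}|y_n(t)|/\sum_{t\le T}|y_1(t)|\to r_n$.

Given the ratios, $\bar y=R\sum_nr_nR_n^{-1}y_n$ is the record of one sensor with gain $\alpha_1$ and noise covariance $R$. Its offset has a known bound, which is all that our estimators require. The differences $y_n-r_n\bar y$ are Gaussian and independent of $\bar y$, and their law does not involve $\alpha_1$. Both directions of Theorem 1 therefore carry over.

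The last claim holds because (3) gives $H(\alpha_+)-H(\alpha_-)\le p\log(\alpha_+/\alpha_-)$. ■

### B. Bayesian calibration

Give $\alpha$ and $\beta$ independent priors, with a positive density for $\alpha$ on $I_0\cup I_1$. The truncated Gaussian prior of [1] is an example. Under either map in Proposition 3, the exact posterior fails with positive probability to concentrate at the true gain. Otherwise the posterior medians would converge to $\alpha$ almost surely. Fixing a typical $\beta$ would then make $P_0$ and $P_1$ mutually singular.

### C. Scalar signals

Let $p=1$ and $A=\rho>1$. By the Riccati equation, $S(a)$ is the root larger than $\rho^2R$ of

$$(S-R)(S-\rho^2R)=a^2QS.$$

Substituting $S(\alpha_+)=\rho^2S(\alpha_-)$ shows that the smallest ratio resolvable throughout $\mathcal F(A)$ is

$$\frac{\alpha_+}{\alpha_-}=\sqrt{\frac{\rho^2S(\alpha_-)-R}{S(\alpha_-)-\rho^2R}}.\tag{19}$$

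Table I evaluates (19) at the largest autoregressive coefficient used in [1]. These are worst-case values over maps with that limiting slope. The exactly linear model has no ambiguity.

**TABLE I. WORST-CASE GAIN AMBIGUITY OF AN INFINITE RECORD, $\rho=1.015$**

| $R/(\alpha_-^2Q)$ | 0 | 0.1 | 1 | 10 |
|---|---|---|---|---|
| $\alpha_+/\alpha_--1$ | 1.50% | 1.78% | 3.36% | 9.62% |

## VII. CONCLUSION

In the Gaussian model of Section II, known Lipschitz dynamics calibrate a sensor's gain from one record whenever the signal grows subexponentially. Under exponential growth, the gain remains identifiable but may be impossible to estimate. For dynamics whose Jacobian converges at infinity, the worst-case loss is exactly $\log\max(1,\rho(A))$, measured by half the log-determinant of the Kalman innovation covariance.

Three questions remain open. We have not found the exact threshold for noisy sensors when the Jacobian has no limit. We do not know whether the logarithmic rate obtained in Section III is optimal. Finally, both estimators use exhaustive search, and it would be useful to know what resolution can be reached in polynomial time.

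## REFERENCES

[1] J. Yang, X. Zhong, and W. P. Tay, "A dynamic Bayesian nonparametric model for blind calibration of sensor networks," *IEEE Internet Things J.*, vol. 5, no. 5, pp. 3942–3953, 2018.

[2] L. Balzano and R. Nowak, "Blind calibration of sensor networks," in *Proc. ACM/IEEE Int. Conf. Inform. Process. Sensor Networks*, 2007, pp. 79–88.

[3] M. S. Stanković, S. S. Stanković, and K. H. Johansson, "Distributed blind calibration in lossy sensor networks via output synchronization," *IEEE Trans. Autom. Control*, vol. 60, no. 12, pp. 3257–3262, 2015.

[4] R. Douc, E. Moulines, J. Olsson, and R. van Handel, "Consistency of the maximum likelihood estimator for general hidden Markov models," *Ann. Statist.*, vol. 39, 2011. arXiv:0912.4480.

[5] J. Dedecker, A. Samson, and M.-L. Taupin, "Estimation in autoregressive model with measurement error," *ESAIM Probab. Stat.*, vol. 18, 2014. arXiv:1105.1310.

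[6] C. Jacob, "Conditional least squares estimation in nonstationary nonlinear stochastic regression models," *Ann. Statist.*, vol. 38, no. 1, pp. 566–597, 2010.

[7] K. McGoff and A. B. Nobel, "Empirical risk minimization and complexity of dynamical models," *Ann. Statist.*, vol. 48, 2020. arXiv:1611.06173.

[8] R. D. Mauldin, D. Preiss, and H. von Weizsäcker, "Orthogonal transition kernels," *Ann. Probab.*, vol. 11, no. 4, pp. 970–988, 1983.

[9] N. Merhav, "Threshold effects in parameter estimation as phase transitions in statistical mechanics," *IEEE Trans. Inf. Theory*, vol. 57, 2011. arXiv:1005.3620.

[10] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, no. 2, 2004.

[11] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, 2006.

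[12] M. Li, F. Liu, Y. Xiong, J. Xu, T. Liu, W. Yuan, and S. Jin, "How much sensing information is needed to control an unstable linear system?" arXiv:2606.31396, 2026.

[13] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

[14] R. Lyons, "A simple path to Biggins' martingale convergence for branching random walk," in *Classical and Modern Branching Processes*. New York: Springer, 1997.

[15] J.-P. Kahane and J. Peyrière, "Sur certaines martingales de Benoit Mandelbrot," *Adv. Math.*, vol. 22, 1976.

[16] N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes, I," *Acta Math.*, vol. 98, 1957.

[17] L. A. Stefanski and R. J. Carroll, "Deconvoluting kernel density estimators," *Statistics*, vol. 21, no. 2, 1990.
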